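# The Bias of Trimmed Posterior Matching via a Dimension-Free Cramér–Wold Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Bayesian Inference (ABI) accepts a simulated data set when its posterior is close to the target in a sliced Wasserstein distance that ignores a fraction $\delta$ of each tail. Its consistency is known only for $\delta=0$. We determine how far a distribution on the unit ball of $\mathbb R^d$ can be from a target density when all their projections have the same quantiles between $\delta$ and $1-\delta$. For fixed $d$ and integer $p$, the answer in $W_p$ has order $\delta^{\min\{1/p,\,2/(d-1)\}}$. In $W_1$, the order $\delta$ suggested by the trimmed mass is therefore correct only up to dimension three. Although the exponent tends to zero as $d$ grows, the worst $W_1$ error over all dimensions has order exactly $1/\log(1/\delta)$. These rates are the worst-case bias of ABI at vanishing tolerance. We also obtain the sharp total variation rate for bounded targets, and the exact value for Gaussian targets in odd dimension.

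**Keywords:** approximate Bayesian computation; trimming; sliced Wasserstein distance; Cramér–Wold theorem; halfspace depth; interior tomography

## 1 Introduction

Approximate Bayesian computation keeps the parameter draws whose simulated data resemble the observations. Lu and Wong (2025) measure this resemblance between posteriors. Their ABI algorithm learns the quantiles of one-dimensional projections of the posterior and compares them through the Marginally-augmented Sliced Wasserstein (MSW) distance. For robustness, it uses only the quantile levels in $[\delta,1-\delta]$.

Their theory treats two different distances. The algorithm and its statistical rate use $\delta>0$, whereas metricity and consistency (their Proposition 3.1 and Theorem 3.5) are proved for $\delta=0$. On the line the difference is small, since at most a mass $2\delta$ goes unobserved. In higher dimension each direction discards a different part of the distribution, and almost every point may be discarded by some direction.

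This raises two questions. How much of a distribution do its central projected quantiles determine? Does any guarantee survive when the dimension is large and $\delta$ is fixed?

**Contributions.** First, we find the exact order of the largest $W_p$ error compatible with zero trimmed distance, for every $d\ge2$ and $p\ge1$. There is a transition at $d=2p+1$, where a logarithm appears if and only if $d$ is even. Second, we prove that the $W_1$ error is at most $C/\log(1/\delta)$ in every dimension, and that this order is attained. Third, we show that these rates give the limiting bias of ABI, and we determine how much trimming a given tolerance can afford.

**Notation.** Throughout, $d\ge2$, $p\ge1$, $0<\delta\le1/4$, and
$$m=(d-1)/2,\qquad L=\log(1/\delta).$$
We write $B$ for the closed Euclidean unit ball, $\mathcal P(B)$ for the probability measures on it, and $\sigma$ for the uniform law on $\mathbb S^{d-1}$. The image of $\mu$ under $x\mapsto\langle\varphi,x\rangle$ is $\mu_\varphi$. The letters $C,c$ denote absolute positive constants. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that may depend on $d$, $p$ and the mixing parameter $\lambda$ below.

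### 1.1 Trimmed Sliced Wasserstein Distances

For laws $\alpha,\beta$ on $\mathbb R$ and $\mu,\nu$ on $\mathbb R^d$, set
$$W_{p,\delta}^p(\alpha,\beta)=\frac1{1-2\delta}\int_\delta^{1-\delta}|F_\alpha^{-1}-F_\beta^{-1}|^p,\qquad SW_{p,\delta}^p(\mu,\nu)=\int W_{p,\delta}^p(\mu_\varphi,\nu_\varphi)\,d\sigma(\varphi).$$
The second quantity was studied by Manole, Balakrishnan and Wasserman (2022). For $\lambda\in(0,1)$, Lu and Wong add the coordinate marginals:
$$\mathsf{MSW}_{p,\delta}(\mu,\nu)=\frac\lambda d\sum_{j=1}^dW_{p,\delta}(\mu_{e_j},\nu_{e_j})+(1-\lambda)\,SW_{p,\delta}(\mu,\nu).$$

### 1.2 The Oracle ABI Posterior

Let $Y$ be a data set from the prior predictive distribution, $\pi_y$ the posterior given $Y=y$, and $\pi^*=\pi_{y^*}$ the target. The oracle ABI posterior is the law of an accepted parameter:
$$\pi^{\epsilon,\delta}_{\mathsf{ABI}}=\mathbb E\bigl[\pi_Y\bigm|\mathsf{MSW}_{p,\delta}(\pi_Y,\pi^*)\le\epsilon\bigr].$$
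As in Lu and Wong's setting, the prior and the posteriors have Lebesgue densities.

### 1.3 Article Structure and Related Literature

**Related Works.** The closest results compare $W_p$ with untrimmed sliced distances on $B$. For $p=1$, Carlier, Figalli, Mérigot and Wang (2025) found the sharp Hölder exponent $1/d$ for the sliced distance. Bobkov and Götze (2024) obtained the exponent $2/(d+2)$ for the max-sliced distance, and Niles-Weed and Shkrob (2026) proved it optimal. Zighem (2026) settled both exponents for all $p$, using a multiscale inequality that we also use.

Zero trimmed distance implies that the max-sliced $W_1$ distance is at most $2\delta$. These results therefore give $W_1\le C\delta^{2/(d+2)}$. That exponent is not sharp for our problem in any dimension, and the bound is vacuous once $d$ is of order $L$. Moreover, approximate agreement of projections cannot give a dimension-free bound. The uniform law on the sphere and the point mass at its center are at distance one in $W_1$, while their projections are within $d^{-1/2}$.

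Cholaquidis (2026) restricts the directions rather than the quantile levels. There the law remains identified, and a logarithmic modulus arises from instability in fixed dimension. Our problem is closer to interior tomography, where locality in odd dimension and non-uniqueness in even dimension are classical (Natterer, 1986). The additional features here are that the measures are positive and that they themselves determine which hyperplanes are observed. For the links between directional quantiles, depth regions and floating bodies, see Kong and Mizera (2012) and Nagy, Schütt and Werner (2019).

**Organization of the Paper.** Section 2 defines the quantity of interest and gives a first example. Section 3 states the results, Section 4 treats a Gaussian target, and Section 5 discusses their scope. The remaining proofs are in the Appendix.

## 2 Trimmed Distribution Matching

### 2.1 The Trimming Gap

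Let $[a]_\delta$ denote the point of $[\delta,1-\delta]$ nearest to $a$. Computing the area between two distribution functions in two ways gives
$$(1-2\delta)\,W_{1,\delta}(\alpha,\beta)=\int_{\mathbb R}\bigl|[F_\alpha(t)]_\delta-[F_\beta(t)]_\delta\bigr|\,dt.\tag{2.1}$$
Write $\mu\sim_\delta\nu$ if $\mathsf{MSW}_{p,\delta}(\mu,\nu)=0$. This relation does not depend on $p$ or $\lambda$. By (2.1), it implies $[\mu(H)]_\delta=[\nu(H)]_\delta$ for almost every halfspace $H$, and it follows from that equality for all $H$.

**Definition 2.1 (Trimming Gap).**
$$b_{d,p}(\delta)=\sup\{W_p(\mu,\nu):\ \mu,\nu\in\mathcal P(B),\ \mu\text{ has a density},\ \mu\sim_\delta\nu\}.$$

The gap is nondecreasing in $\delta$. We allow $\nu$ to be singular because it will be a limit of posteriors.

### 2.2 Motivation: Nested Spheres

Let $d$ be odd and $U\sim\sigma$. The density of $\langle\varphi,U\rangle$ is proportional to $(1-t^2)^{m-1}$, so its distribution function is a polynomial of degree $d-2$ on $[-1,1]$. Hence, if $V\in(0,v]$ is independent of $U$, then for $|t|\le 1/v$,
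$$\mathbb P(\langle\varphi,U/V\rangle\le t)\ \text{ depends only on the first $d-2$ moments of }V.\tag{2.2}$$

**Proposition 2.1.** *For odd $d$, $b_{d,1}(\delta)\ge\delta^{2/(d-1)}/(9d)$.*

*Proof.* Put $w=\delta^{1/m}/2$ and $V=1+w(J+\xi)/d$, where $J\sim\mathrm{Bin}(d-1,1/2)$ and $\xi\sim\mathrm{Unif}[0,1/2]$ are independent. Let $\mu$ and $\nu$ be the laws of $U/V$ given that $J$ is even and odd, respectively. Both have densities on $B$.

A finite difference of order $d-1$ annihilates polynomials of degree $d-2$. By (2.2), the projected distribution functions therefore agree for $|t|\le t_0=1/(1+w)$. Each tail beyond $\pm t_0$ has mass at most
$$\mathbb P(U_1\ge t_0)\le\tfrac12(1-t_0^2)^m\le\tfrac12(2w)^m<\delta.$$
The first inequality holds because $1-U_1^2\sim\mathrm{Beta}(m,1/2)$ is stochastically larger than $\mathrm{Beta}(m,1)$. Thus $\mu\sim_\delta\nu$. The two supports are at distance at least $w/\{2d(1+w)^2\}\ge\delta^{1/m}/(9d)$. ∎

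The two measures are mutually singular, however small $\delta$ is. Trimming can thus hide a displacement of all the mass.

## 3 Theoretical Analysis

### 3.1 Identification Properties of the Trimmed MSW Distance

**Theorem 3.1 (Sharp Rate in Fixed Dimension).** *For all $d\ge2$ and $p\ge1$,*
$$b_{d,p}(\delta)\asymp\begin{cases}\delta^{1/p},& d<2p+1,\ \text{ or } d=2p+1\text{ is odd},\\ \{\delta\log(1/\delta)\}^{1/p},& d=2p+1\text{ is even},\\ \delta^{2/(d-1)},& d>2p+1.\end{cases}$$

**Remark 3.1.** The logarithm occurs only for half-integer $p$. The one-dimensional order $\delta^{1/p}$ persists exactly up to $d=3$ for $W_1$, and up to $d=5$ for $W_2$.

The exponent $2/(d-1)$ suggests that nothing is identified in high dimension. The next theorem shows otherwise.

**Theorem 3.2 (Dimension-Free Cramér–Wold Theorem).** *There are absolute constants $c,C>0$ such that*
$$\frac c{\log(1/\delta)}\le\sup_{d\ge2}\,b_{d,1}(\delta)\le\frac C{\log(1/\delta)}.$$
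*Moreover, $b_{d,1}(\delta)\le C(d^{-1/4}+\delta^{1/4})$ for all $d$.*

**Remark 3.2.** The lower bound is reached at $d\approx2\log(1/\delta)$. By the last inequality, the gap is of smaller order again when $d\gg\log^4(1/\delta)$. That inequality needs the target to have a density, since a low-dimensional example can be embedded in any larger space.

The proof of Theorem 3.1 shows that $\mu-\nu$ is concentrated near the boundary of a convex set. A bounded target has little mass there, which gives control in total variation.

**Theorem 3.3 (Bounded Targets).** *Let $\mu,\nu\in\mathcal P(B)$ and $\mu\sim_\delta\nu$. If $\mu$ has a density bounded by $M$, then*
$$\mathrm{TV}(\mu,\nu)\lesssim M^{(d-1)/(d+1)}\,\delta^{2/(d+1)}.$$
*The order $\delta^{2/(d+1)}$ is attained by pairs whose densities are bounded by a constant depending only on $d$.*

### 3.2 Theoretical Properties of the Trimmed ABI Posterior

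**Theorem 3.4 (Bias of ABI).** *Suppose that the prior is supported in $B$ and that the acceptance probability is positive for every $\epsilon>0$.*

*(i) For every $q\ge1$,*
$$\limsup_{\epsilon\downarrow0}W_q(\pi^{\epsilon,\delta}_{\mathsf{ABI}},\pi^*)\le b_{d,q}(\delta).$$
*In particular, the limiting $W_1$ bias is at most $C/\log(1/\delta)$ for every model and dimension.*

*(ii) For $0<\epsilon\le1$ and $d\ne3$,*
$$W_1(\pi^{\epsilon,\delta}_{\mathsf{ABI}},\pi^*)\lesssim\epsilon^{1/d}+\delta^{\min\{1,\,2/(d-1)\}}.$$
*For $d=3$ the bound holds with $\delta\log(1/\delta)$ as the second term.*

*(iii) The orders in Theorem 3.1, and the order $1/\log(1/\delta)$, are attained by models in which ABI accepts every simulation at every tolerance and returns the prior. For $p=1$ and $d\ne3$, the order in (ii) is also attained.*

**Remark 3.3.** For $p=1$ and $d\ge4$, trimming leaves the worst-case order $\epsilon^{1/d}$ unchanged if and only if $\delta\lesssim\epsilon^{(d-1)/(2d)}$. The choice $\delta\asymp\sqrt\epsilon$ preserves that order in every dimension.

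## 4 Illustration: A Gaussian Target

For a Gaussian target in odd dimension, the unidentified mass can be computed exactly. Let $z_\delta$ be the upper $\delta$-quantile of $\mathcal N(0,1)$.

**Proposition 4.1.** *For odd $d$ and $\mu=\mathcal N(0,I_d)$,*
$$\max_{\nu\sim_\delta\mu}\mathrm{TV}(\mu,\nu)=\mathbb P(\chi^2_d>z_\delta^2).$$

| | trimmed mass $2\delta$ | $d=3$ | $d=5$ | $d=7$ | $d=9$ |
|---|---|---|---|---|---|
| $\delta=0.05$ | 0.10 | 0.44 | 0.75 | 0.91 | 0.97 |
| $\delta=0.01$ | 0.02 | 0.14 | 0.37 | 0.61 | 0.80 |

*Table 1. Largest total variation distance from $\mathcal N(0,I_d)$ at zero trimmed distance.*

In dimension three, all the mass outside the ball of radius $z_\delta$ can be moved onto a single sphere without changing any retained quantile.

## 5 Discussion

Trimming creates a bias that no reduction of the tolerance removes. Its worst-case order in $W_1$ exceeds $\delta$ from dimension four onward, yet it tends to zero with $\delta$ uniformly in the dimension.

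These statements are worst cases over models. If all posteriors of a model and their limits are Gaussian, for example, the central quantiles identify them and the bias vanishes. The upper bounds concern the oracle algorithm, so they omit the errors from quantile regression and from using finitely many slices. The lower bounds hold for any choice of slices and of levels in $[\delta,1-\delta]$.

We have not determined the sharp joint dependence on $d$ and $\delta$, whether the bound $C/\log(1/\delta)$ extends to singular targets, or whether the logarithm in Theorem 3.4(ii) is needed at positive tolerance.

# Appendix

Unless stated otherwise, $\mu,\nu\in\mathcal P(B)$ and $\mu$ has a density. Put
$$\rho=\tfrac12(\mu+\nu),\qquad\omega=\mu-\nu,\qquad F_\varphi(t)=\omega\{x:\langle\varphi,x\rangle\le t\},\qquad\eta=SW_{1,\delta}(\mu,\nu).$$
Then $|\omega|\le2\rho$. See Schneider (2014) for background on convex bodies.

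## A Proofs in Fixed Dimension

### A.1 The Depth Region

The upper bounds in fixed dimension are trivial unless $\delta<1/(8d)$, which we now assume. Let $K\subset B$ be the intersection of all closed halfspaces whose complements have $\rho$-mass at most $2\delta$. Write $h_K$ for its support function and $J_\varphi=(-h_K(-\varphi),h_K(\varphi))$.

**Lemma A.1.** *The set $K$ has nonempty interior, and every open halfspace disjoint from $K$ has $\rho$-mass at most $2d\delta$. Moreover,*
$$|F_\varphi(t)|\le4d\delta\ \text{ for a.e. }t\notin J_\varphi,\qquad\int\!\!\int_{J_\varphi}|F_\varphi(t)|\,dt\,d\sigma(\varphi)\le2\eta.$$

*Proof.* Any $d+1$ of the defining halfspaces intersect, since $2(d+1)\delta<1$. Helly's theorem and compactness give $K\ne\emptyset$. For the same reasons, a closed halfspace that misses $K$ misses the intersection of some $d$ defining halfspaces, so its mass is at most $2d\delta$. Open halfspaces are increasing unions of closed ones. This proves the mass bound, and with it the bound on $F_\varphi$ outside $J_\varphi$.

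If $K$ lay in a hyperplane, the complement of that hyperplane would have mass at most $4d\delta<1/2$. This is impossible because $\mu$ has a density.

For $t\in J_\varphi$, neither closed side of $\{\langle\varphi,x\rangle=t\}$ contains $K$. The midpoint of $F_{\mu_\varphi}(t)$ and $F_{\nu_\varphi}(t)$ therefore lies in $(2\delta,1-2\delta)$. Hence at least half of the interval between these two values lies in $[\delta,1-\delta]$. Now apply (2.1). ∎

The next lemma uses Dudley's (1974) parametrization of supporting hyperplanes by the nearest-point map $\Pi$ onto $K$.

**Lemma A.2.** *Let $K\subset B$ be any convex body.*

*(a) If a measure $\rho$ on $\mathbb R^d$ gives mass at most $\tau$ to every open halfspace disjoint from $K$, then $\int\min\{1,\operatorname{dist}(x,K)\}^m\,d\rho\lesssim\tau$.*

*(b) For $0<w\le1/2$, the set of pairs $(x,\varphi)$ with $\operatorname{dist}(x,K)\le w$ and $\langle\varphi,x\rangle\ge h_K(\varphi)-w$ has $(dx\otimes d\sigma)$-measure $\lesssim w^{m+1}$.*

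*Proof.* (a) For $z\notin K$, the halfspace $H_z=\{x:\langle z-\Pi z,x-\Pi z\rangle>0\}$ misses $K$. Fix $x\notin K$ and write $x=y+wn$, with $y=\Pi x$, $w>0$ and $|n|=1$. Consider the points
$$z=y+sn+v,\qquad 1\le s\le2,\quad v\perp n,\quad|v|^2\le\min\{1,w\}.$$
They lie in $4B\setminus K$ and fill a volume $\gtrsim\min\{1,w\}^m$. The vector $e=y-\Pi z$ satisfies $\langle n,e\rangle\ge0$, so
$$\langle z-\Pi z,x-\Pi z\rangle=sw+(s+w)\langle n,e\rangle+\langle v,e\rangle+|e|^2\ge w-|v|^2/4>0.$$
Thus $x\in H_z$ for all these $z$. Integrate $\rho(H_z)\le\tau$ over $z\in4B\setminus K$.

(b) The substitution $z=x+\varphi$ preserves the measure. On the set in question, $|z-\Pi z|\le1+w$ and $\langle\varphi,z-\Pi z\rangle\ge1-w$. So $z$ lies in the shell $\{|\operatorname{dist}(z,K)-1|\le w\}$, whose volume is $\lesssim w$ by Steiner's formula. Given $z$, the vector $\varphi$ lies within $2\sqrt w$ of $(z-\Pi z)/|z-\Pi z|$, and this cap has measure $\lesssim w^m$. ∎

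### A.2 Smoothed Total Variation

Fix a smooth radial probability density $\kappa$ supported in $B$. Let $\kappa_h=h^{-d}\kappa(\cdot/h)$, and let $\bar\kappa_h$ be its one-dimensional marginal. We recall the smoothed Radon inversion formula.

Fourier inversion in polar coordinates gives $\kappa(x)=\int\psi(\langle\varphi,x\rangle)\,d\sigma(\varphi)$, where
$$\psi(t)=c_d\int_0^\infty r^{d-1}\hat\kappa(r)\cos(rt)\,dr.$$
The function $r^d\hat\kappa(r)$ vanishes to order $d$ at zero, so $d+1$ integrations by parts give $|\psi'(t)|\lesssim(1+|t|)^{-d-1}$. For any two probability measures on $\mathbb R^d$, integration by parts in $t$ yields
$$\omega*\kappa_h(x)=h^{-d-1}\int\!\!\int\psi'\Bigl(\frac{\langle\varphi,x\rangle-t}h\Bigr)F_\varphi(t)\,dt\,d\sigma(\varphi).\tag{A.1}$$
For odd $d$, $\psi$ is a multiple of $\bar\kappa_1^{(d-1)}$, and the formula is local:
$$\omega*\kappa_h(x)=c_d'\int(\bar\kappa_h*F_\varphi)^{(d)}(\langle\varphi,x\rangle)\,d\sigma(\varphi).\tag{A.2}$$

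**Lemma A.3.** *For $0<h\le1$,*
$$\|\omega*\kappa_h\|_1\lesssim\eta h^{-d}+\delta h^{-m}.$$
*If $\eta=0$, then also $|\omega|\{x:\operatorname{dist}(x,\partial K)>w\}\lesssim\delta w^{-m}$ for $0<w\le1$.*

*Proof.* The integral of $|\omega*\kappa_h|$ outside $K+2hB$ is at most $2\rho\{\operatorname{dist}(x,K)>h\}$. This is $\lesssim\delta h^{-m}$ by Lemmas A.1 and A.2(a).

On $K+2hB\subset3B$, split (A.1) according to whether $t\in J_\varphi$. By Lemma A.1, the part with $t\in J_\varphi$ has $L^1(3B)$ norm $\lesssim\eta h^{-d}$. The other part is pointwise
$$\lesssim\delta\int\{h+g(x,\varphi)\}^{-d}\,d\sigma(\varphi),\qquad g(x,\varphi)=(h_K(\varphi)-\langle\varphi,x\rangle)_+.\tag{A.3}$$
For $j\ge1$, the pairs with $x\in K+2hB$ and $g\le2^jh$ have measure $\lesssim(2^jh)^{m+1}$. This is Lemma A.2(b) when $2^jh\le1/2$, and is trivial otherwise. Since $m+1-d=-m$,
$$\int_{K+2hB}\int(h+g)^{-d}\,d\sigma\,dx\lesssim\sum_{j\ge1}(2^jh)^{-m}\lesssim h^{-m}.\tag{A.4}$$
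This proves the first claim.

For the second, Lemma A.2(a) handles the points outside $K$. On the open set $O=\{x\in K:\operatorname{dist}(x,\partial K)>w\}$ we have $g>w$, so $(h+g)^{-d}\le2^d(w+g)^{-d}$. By (A.3), and (A.4) with $w$ in place of $h$, we get $\int_O|\omega*\kappa_h|\lesssim\delta w^{-m}$. Let $h\downarrow0$. ∎

### A.3 Proof of Theorem 3.1

**Upper bound.** Theorem 1.3 of Zighem (2026) states that, for $\mu,\nu\in\mathcal P(B)$ and any probability density $\kappa$ supported in $B$,
$$W_p^p(\mu,\nu)\le\frac{10^p}2\sum_{j\ge0}2^{-jp}\|(\mu-\nu)*\kappa_{2^{-j}}\|_1.$$
With Lemma A.3, this gives
$$W_p^p(\mu,\nu)\lesssim\sum_{j\ge0}2^{-jp}\min\{1,\ \eta2^{jd}+\delta2^{jm}\}.\tag{A.5}$$
For $\eta=0$, the sum has order $\delta$ if $p>m$, order $\delta L$ if $p=m$, and order $\delta^{p/m}$ if $p<m$.

**Removing the logarithm in odd dimension.** Let $d$ be odd, $p=m$ and $\eta=0$. We transport along rays. By John's theorem, an affine change of variables achieves $d^{-1}B\subset K\subset B$. Its inverse maps $d^{-1}B$ into $B$, and so is $d$-Lipschitz. It therefore suffices to couple the transformed measures so that
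$$\mathbb E\min\{1,|X-X'|\}^m\lesssim\delta.\tag{A.6}$$
The conclusions of Lemma A.1 with $\eta=0$ are affine invariant, so they still hold. By (A.2), $\omega$ vanishes on the interior of $K$.

Let $a$ be continuous on $\mathbb S^{d-1}$ with $|a|\le1$. We claim that
$$\Bigl|\int a(x/|x|)\,d\omega\Bigr|\lesssim\delta.\tag{A.7}$$
Choose a smooth $\chi$ with values in $[0,1]$, supported in $(1/(2d),3)$ and equal to one on $[1/d,2]$. By Lemma A.2(a), inserting the factor $\chi(|x|)$ changes the integral by $\lesssim\delta$.

For $h<1/(2d)$ and almost every $\varphi$, the function $G_\varphi=\bar\kappa_h*F_\varphi$ is bounded by $4d\delta$ and vanishes for $|t|\le1/(2d)$. For a unit vector $e$ with $\alpha=\langle\varphi,e\rangle\ne0$,
$$\int\chi(r)r^{d-1}G_\varphi^{(d)}(r\alpha)\,dr=(-\alpha)^{-d}\int(\chi(r)r^{d-1})^{(d)}\,G_\varphi(r\alpha)\,dr.$$
This is zero if $|\alpha|\le1/(6d)$, and is $\lesssim\delta$ in absolute value otherwise. By (A.2),
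$$\Bigl|\int\chi(r)r^{d-1}\,\omega*\kappa_h(re)\,dr\Bigr|\lesssim\delta\quad\text{for every }e.$$
Integrating against $a(e)$ and letting $h\downarrow0$ proves (A.7).

Let $T$ be the radial retraction onto $K$. The measure $T_\#\omega$ is carried by $\partial K$, so (A.7) says that its total variation is $\lesssim\delta$. Hence there is a coupling with $\mathbb P(TX\ne TX')\lesssim\delta$. The gauge of $K$ is $d$-Lipschitz and $K\subset B$, so $|x-Tx|\le d\operatorname{dist}(x,K)$. Lemma A.2(a) now gives (A.6).

**Lower bound.** By monotonicity, we may assume that $\delta$ is small in terms of $d$. Define the Weyl integral and derivative by
$$I^\alpha G(s)=\frac1{\Gamma(\alpha)}\int_s^\infty G(v)(v-s)^{\alpha-1}dv,\qquad D^mu=(-1)^kI^{k-m}u^{(k)},\quad k=\lceil m\rceil,$$
with $I^0$ the identity. Then $I^mD^mu=u$ for $u\in C_c^\infty(\mathbb R)$. Every projection of the signed density $G(|x|^2)$ has density $\pi^mI^mG(t^2)$.

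Fix a nonzero smooth $\beta\ge0$ supported in $(0,1)$, and let $\gamma=D^m\beta$. Then $\gamma$ is smooth, vanishes on $[1,\infty)$, and is not identically zero on $(0,1)$. For $v\le0$, it vanishes if $d$ is odd, while for even $d$,
$$\gamma(v)=\frac1{\Gamma(-m)}\int\beta(s)(s-v)^{-m-1}\,ds.\tag{A.8}$$
For $\delta^{1/m}\le w\le1/4$, set
$$u(s)=w^{-1}\beta\Bigl(\frac{s-1/4}w\Bigr)-c_w\,\beta(2s-1),$$
where $c_w\asymp1$ is chosen so that $\int u(t^2)\,dt=0$. Then
$$G(s):=D^mu(s)=w^{-m-1}\gamma\Bigl(\frac{s-1/4}w\Bigr)+O(1).$$

Let $\omega$ have density $a_d\delta\,G(|x|^2)$, with $a_d>0$ small. It is supported in $B$, has total mass zero, and satisfies $F_\varphi=0$ on $[-1/2,1/2]$. Since $\gamma$ is integrable, $|\omega|(B)\lesssim a_d\delta w^{-m}\le a_d$. The cap $\{\langle\varphi,x\rangle\ge1/2,\ |x|^2\le1/4+w\}$ has volume $\lesssim w^{m+1}$, so $|\omega|\{\langle\varphi,x\rangle\ge1/2\}\lesssim a_d\delta$. Choose $a_d$ so that these two masses are below $1$ and $\delta$, respectively.

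Complete $\omega^+$ and $\omega^-$ to probability measures $\mu,\nu$ by adding the same multiple of the uniform law on $B/4$. Then $\mu\sim_\delta\nu$, and both densities are $\lesssim1+\delta w^{-m-1}$.

Suppose that on an interval $[s_0-2\ell,s_0+2\ell]\subset(1/16,1)$ the function $G$ has constant sign and $|G|\gtrsim\ell^{-m-1}$. One of the two measures then has no mass in the corresponding shell. The other puts mass $\gtrsim\delta\ell^{-m}$ on the middle part $\{s_0-\ell\le|x|^2\le s_0+\ell\}$. Under any coupling this mass travels a distance $\gtrsim\ell$, at a cost
$$\gtrsim\delta\ell^{p-m}.\tag{A.9}$$

For $w\le w_0(d)$, there is such an interval with $\ell\asymp w$. Taking $w=w_0$ gives $W_p^p\gtrsim\delta$, and taking $w=\delta^{1/m}$ gives $W_p^p\gtrsim\delta^{p/m}$.

For even $d$, (A.8) provides such an interval with $s_0=1/4-4\ell$ for every dyadic $\ell\in[w,\ell_0(d)]$. The signs agree and the middle parts are disjoint, so the costs (A.9) add. For $p=m$ and $w=\delta^{1/m}$, their sum is $\gtrsim\delta L$. ∎

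### A.4 Proof of Theorem 3.3

For $w\le1$, the set within distance $w$ of $\partial K$ has volume $\lesssim w$. Since $\omega^+\le\mu$, Lemma A.3 gives
$$\mathrm{TV}(\mu,\nu)=\omega^+(B)\lesssim Mw+\delta w^{-m}.$$
This also holds for $w>1$, because $M\gtrsim1$. Take $w=(\delta/M)^{1/(m+1)}$.

For sharpness, use the preceding construction with $w=\delta^{1/(m+1)}$. Its densities are $\lesssim1$, and the shell found above gives $\mathrm{TV}\gtrsim\delta w^{-m}=\delta^{2/(d+1)}$. ∎

## B Proof of Theorem 3.2

All constants in this section are absolute. Assume $\mu\sim_\delta\nu$. We pass to homogeneous coordinates $\tilde x=(1,x)\in\mathbb R^N$, where $N=d+1$, and define
$$\mathcal T=\{\xi\in\mathbb R^N:\rho(\langle\xi,\tilde x\rangle<0)\le\delta\},\qquad S(\xi)=\int\operatorname{sgn}\langle\xi,\tilde x\rangle\,d\omega(x).$$
For almost every halfspace, its masses under $\mu$ and $\nu$ are equal, or both at most $\delta$, or both at least $1-\delta$. Hence
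$$|S|\le2\delta\,\mathbf 1_{\mathcal T\cup-\mathcal T}\quad\text{a.e.}\tag{B.1}$$

### B.1 An Uncertainty Inequality

Up to a constant, $S$ is the Fourier transform of an odd homogeneous extension of $\omega$. We combine band-limited smoothing, as in Bobkov and Götze (2024), with an uncertainty bound by a product of volumes, as in Donoho and Stark (1989).

**Lemma B.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^N$ with unit ball $\mathcal E$. Let $Z$ be a random vector whose characteristic function vanishes outside a symmetric Borel set $\mathcal D$. Then*
$$W_1(\mu,\nu)\le C\bigl\{\mathbb E|Z|+\mathbb E\|Z\|+\rho(\|\tilde x\|>1)+\delta\operatorname{vol}(\mathcal E)\operatorname{vol}(\mathcal T\cap\mathcal D)\bigr\}.$$

*Proof.* Let $f$ be 1-Lipschitz on $B$ with $f(0)=0$, and extend it by $f(x)=(2-|x|)_+f(x/|x|)$ for $|x|>1$. Fix a smooth $\chi$ supported in $[1,2]$ with $\int\chi(r)\,dr/r=1$. The function
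$$\Phi_0(y_0,y')=\chi(y_0)f(y'/y_0),\qquad(y_0,y')\in\mathbb R\times\mathbb R^d,$$
is bounded and Lipschitz with absolute constants. Put $\Phi(y)=\Phi_0(y)\min\{1,(5-\|y\|)_+\}$ and, for $x\in B$,
$$\Psi(z,x)=\int_0^\infty\{\Phi(z+r\tilde x)-\Phi(z-r\tilde x)\}\,\frac{dr}r.$$

*Step 1: $|\Psi|\le C$.* Let $g=\max\{1,\|\tilde x\|\}$. The function $r\mapsto\Phi(z+r\tilde x)$ is bounded by $C$, is $Cg$-Lipschitz, and is supported in an interval of length at most $10/g$. Use the Lipschitz bound for $r\le1/g$, and the other two properties for $r>1/g$.

*Step 2: $\Psi$ approximates $f$.* Suppose that $|z|\le1/2$, $\|z\|\le1$ and $\|\tilde x\|\le1$. Then $\Phi(z-r\tilde x)=0$ for $r>0$, and only $r\in[1/2,5/2]$ contributes to $\Psi$. For these $r$ we have $\|z+r\tilde x\|\le4$, so $\Phi(z+r\tilde x)=\Phi_0(z+r\tilde x)$. Since $f(x)=\int\Phi_0(r\tilde x)\,dr/r$, it follows that $|\Psi(z,x)-f(x)|\le C|z|$. With Step 1, this gives for all $z$ and all $x\in B$
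$$|\Psi(z,x)-f(x)|\le C\bigl(|z|+\|z\|+\mathbf 1\{\|\tilde x\|>1\}\bigr).\tag{B.2}$$

*Step 3: the Fourier bound.* Suppose first that $\Phi$ is smooth. The integrals $\int_0^R(e^{irs}-e^{-irs})\,dr/r$ converge boundedly to $i\pi\operatorname{sgn}s$. Fourier inversion therefore gives
$$\mathbb E\int\Psi(Z,x)\,d\omega(x)=\frac{i\pi}{(2\pi)^N}\int\hat\Phi(\xi)\,\mathbb E e^{i\langle\xi,Z\rangle}\,S(\xi)\,d\xi.$$
By (B.1), the modulus of the left side is at most
$$4\pi\delta(2\pi)^{-N}\|\Phi\|_{L^1}\operatorname{vol}(\mathcal T\cap\mathcal D).$$
This bound extends to our $\Phi$ by mollification. Indeed, mollifying does not increase $\|\Phi\|_{L^1}$, and it mollifies $\Psi$ in the variable $z$, in which $\Psi$ is bounded and continuous.

Finally, $\|\Phi\|_{L^1}\le C5^N\operatorname{vol}(\mathcal E)$ and $5<2\pi$. Combine this with (B.2) and Kantorovich duality. ∎

Below, $\zeta_0,\zeta_1,\dots$ are independent with density proportional to $\{\sin(t/4)/t\}^4$. They are centered, have finite variance, and have characteristic function supported in $[-1,1]$. We apply Lemma B.1 with two different norms.

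### B.2 Moderate Dimension

**Lemma B.2.** *If $\delta<1/(8d)$, then $W_1(\mu,\nu)\le C(1/L+d\sqrt\delta)$.*

*Proof.* Let $K$ be as in Lemma A.1, and let $a$ be its Santaló point. The polar body $Q=(K-a)^\circ$ has centroid zero. We use three classical inequalities:

- Blaschke–Santaló: $\operatorname{vol}(K)\operatorname{vol}(Q)\le\operatorname{vol}(B)^2\le(2\pi e/d)^d$.
- Rogers–Shephard: $\operatorname{vol}(K-K)\le4^d\operatorname{vol}(K)$.
- Grünbaum: a closed halfspace containing the centroid of $Q$ contains at least a fraction $1/e$ of its volume.

Put $R=1+2d/L$ and $\Lambda=L/(16\pi e)$, and choose
$$\mathcal E=\{s\tilde a+(0,y):|s|\le1,\ y\in R(K-K)\},\qquad Z=\zeta_0\tilde a/\Lambda,\qquad\mathcal D=\{|\langle\xi,\tilde a\rangle|\le\Lambda\}.$$
Then $\mathbb E|Z|+\mathbb E\|Z\|\le C/L$.

To bound the mass outside $\mathcal E$, we use a dilation argument similar to that of Naszódi (2019). If $\|\tilde x\|>1$, then $x-a\notin R(K-a)$, so some $v_0\in Q$ has $\langle v_0,x-a\rangle>R$. Every point $v$ of the set
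$$R^{-1}v_0+(1-R^{-1})\{v_1\in Q:\langle v_1,x-a\rangle\ge0\}\subset Q$$
satisfies $\langle v,x-a\rangle>1$. By Grünbaum's inequality, the relative volume of this set is at least
$$e^{-1}(1-R^{-1})^d=e^{-1}\bigl(1+L/(2d)\bigr)^{-d}\ge e^{-1}\sqrt\delta.$$
For each $v\in Q$, the set $\{x:\langle v,x-a\rangle>1\}$ misses $K$ and so has mass at most $2d\delta$. Averaging over $v\in Q$ gives $\rho(\|\tilde x\|>1)\le2ed\sqrt\delta$.

For the volumes, write $\langle\xi,\tilde x\rangle=s-\langle v,x-a\rangle$. The substitution $\xi\mapsto(s,v)$ preserves volume. If $\xi\in\mathcal T$, this affine function is nonnegative on $K$, so $s\ge0$ and $v\in sQ$. Hence $\operatorname{vol}(\mathcal T\cap\mathcal D)\le\Lambda^{d+1}\operatorname{vol}(Q)$. Since $\operatorname{vol}(\mathcal E)\le2(4R)^d\operatorname{vol}(K)$,
$$\operatorname{vol}(\mathcal E)\operatorname{vol}(\mathcal T\cap\mathcal D)\le2\Lambda\Bigl(\frac{8\pi eR\Lambda}d\Bigr)^d=2\Lambda\Bigl(1+\frac L{2d}\Bigr)^d\le\frac{2\Lambda}{\sqrt\delta}.$$
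As $\Lambda\sqrt\delta\le C/L$, Lemma B.1 completes the proof. ∎

### B.3 High Dimension

For large $d$ the depth region may be empty. We replace it by the ellipsoid of a Huber-type M-functional of scatter (Maronna, 1976).

We also need a volume inequality, due to Ball (1991) for discrete measures and to Lutwak, Yang and Zhang (2004) in general. If a measure $\vartheta$ on $\mathbb S^{N-1}$ satisfies $\int uu^\top d\vartheta(u)=I_N$, then
$$\operatorname{vol}\Bigl\{\xi:\int|\langle\xi,u\rangle|\,d\vartheta(u)\le1\Bigr\}\le\frac{2^N}{N!}.\tag{B.3}$$

**Lemma B.3.** *In every dimension, $W_1(\mu,\nu)\le C(d^{-1/4}+\delta^{1/4})$.*

*Proof.* Fix $A>2$ and let $X\sim\rho$.

*Step 1: the norm.* For positive definite $P$, put
$$\mathcal J(P)=\mathbb E\,\phi(\tilde X^\top P\tilde X)-\log\det P,\qquad\phi(s)=\int_0^s\min\{1,AN/t\}\,dt.$$
Choose $\theta\in(1/A,1/2)$. Since $\mu$ vanishes on hyperplanes, compactness gives $t_0>0$ such that $\mathbb P(|\langle e,\tilde X\rangle|\ge t_0)\ge\theta$ for all unit vectors $e$. If $\ell$ is the largest eigenvalue of $P$, then
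$$\mathcal J(P)\ge\theta\,\phi(t_0^2\ell)-N\log\ell\to\infty\quad\text{as }\ell\to\infty.$$
Also $\mathcal J(P)\to\infty$ as $\det P\to0$. So $\mathcal J$ has a minimizer $P$. Define
$$\|y\|^2=\frac{y^\top Py}{AN},\qquad V=\frac{\tilde X}{\max\{1,\|\tilde X\|\}},\qquad\Sigma=P^{-1}.$$
The first-order condition reads $\Sigma=\mathbb EVV^\top$. Consequently $\mathbb E\|V\|^2=1/A$, and so $\rho(\|\tilde x\|>1)\le1/A$. Moreover,
$$\operatorname{tr}\Sigma\le2,\qquad\operatorname{vol}(\mathcal E)\le\sqrt{\det\Sigma}\,(2\pi eA)^{N/2}.$$

*Step 2: the smoothing.* Let $\Lambda=\sqrt N/(70A)$ and
$$Z=\Lambda^{-1}\bigl\{\zeta_0\,\mathbb EV+\sqrt{\delta N}\,\Sigma^{1/2}(\zeta_1,\dots,\zeta_N)^\top\bigr\}.$$
We have $|\mathbb EV|\le\sqrt2$ and $\|\mathbb EV\|\le1$. The vector $\Sigma^{1/2}(\zeta_1,\dots,\zeta_N)^\top$ has second moment at most $C$ in both norms. Hence
$$\mathbb E|Z|+\mathbb E\|Z\|\le CA(N^{-1/2}+\sqrt\delta).$$
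The characteristic function of $Z$ vanishes outside
$$\mathcal D=\{\xi:|\langle\xi,\mathbb EV\rangle|\le\Lambda,\ \sqrt\delta\,|\Sigma^{1/2}\xi|\le\Lambda\}.$$

*Step 3: the volume.* If $\xi\in\mathcal T\cap\mathcal D$, then $\langle\xi,V\rangle$ is negative with probability at most $\delta$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\langle\xi,V\rangle|=\langle\xi,\mathbb EV\rangle+2\,\mathbb E\langle\xi,V\rangle_-\le\Lambda+2\sqrt\delta\,|\Sigma^{1/2}\xi|\le3\Lambda.$$
The vector $V'=\Sigma^{-1/2}V$ has second moment matrix $I_N$ and satisfies $|V'|\le\sqrt{AN}$. Let $\vartheta$ be the law of $V'/|V'|$ weighted by $|V'|^2$. It satisfies the hypothesis of (B.3), and
$$\int|\langle\Sigma^{1/2}\xi,u\rangle|\,d\vartheta(u)=\mathbb E\bigl[|V'|\,|\langle\xi,V\rangle|\bigr]\le3\Lambda\sqrt{AN}.$$
Using (B.3) and $N!\ge(N/e)^N$, we obtain
$$\operatorname{vol}(\mathcal E)\operatorname{vol}(\mathcal T\cap\mathcal D)\le\bigl(6e\sqrt{2\pi e}\,\Lambda A/\sqrt N\bigr)^N\le1,$$
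because $6e\sqrt{2\pi e}<70$.

Lemma B.1 now gives $W_1\le C\{A(N^{-1/2}+\sqrt\delta)+1/A+\delta\}$. Take $A=3(N^{-1/2}+\sqrt\delta)^{-1/2}$, which exceeds $2$. ∎

### B.4 Conclusion

Lemma B.3 is the last assertion of the theorem. The bound $C/L$ is trivial for $\delta\ge1/16$, so let $\delta<1/16$. If $d\le\delta^{-1/4}$, then $\delta<1/(8d)$, and Lemma B.2 gives $W_1\le C(1/L+\delta^{1/4})$. If $d>\delta^{-1/4}$, Lemma B.3 gives $W_1\le C\delta^{1/16}$. Both bounds are at most $C/L$.

For the lower bound, apply Proposition 2.1 with $d=2\lceil L\rceil+1\le5L$. It gives $b_{d,1}(\delta)\ge1/(45eL)$. ∎

## C Remaining Proofs

### C.1 Proof of Theorem 3.4

The ABI posterior is a mixture of accepted posteriors, and $W_q^q$ is convex under mixing. Therefore
$$W_q(\pi^{\epsilon,\delta}_{\mathsf{ABI}},\pi^*)\le\sup\{W_q(\nu,\pi^*):\nu\in\mathcal P(B),\ \mathsf{MSW}_{p,\delta}(\nu,\pi^*)\le\epsilon\}.\tag{C.1}$$

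(i) The space $\mathcal P(B)$ is weakly compact. Both $W_q$ and the pseudometric $\mathsf{MSW}_{p,\delta}\le2W_p$ are continuous on it. As $\epsilon\downarrow0$, the right side of (C.1) thus decreases to the supremum over $\nu\sim_\delta\pi^*$, which is at most $b_{d,q}(\delta)$.

(ii) Each $\nu$ in (C.1) satisfies $SW_{1,\delta}(\nu,\pi^*)\le\epsilon/(1-\lambda)$. Apply (A.5) with $p=1$ and sum the series.

(iii) Given densities $\mu,\nu$, let $Y\sim\mathrm{Unif}[0,1]$ and $\pi_y=a(y)\mu+(1-a(y))\nu$. Here $a$ equals one on $[0,1/3]$, equals zero on $[2/3,1]$, and is linear in between. This specifies a model with prior $\rho$.

If $\mu\sim_\delta\nu$, then (2.1) shows that all the $\pi_y$ are at trimmed distance zero from each other. ABI then accepts every simulation and returns $\rho$. By the triangle inequality, its error is at least $W_q(\mu,\nu)/2$ for all $y^*$ in one of the two outer thirds. Use the pairs of Proposition 2.1 and Section A.3, all of which have densities.

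For the term $\epsilon^{1/d}$, we use the sharpness of the untrimmed comparison (Carlier et al., 2025), in the form of Proposition 4.2(ii) of Zighem (2026) with $p=1$. After rescaling, it provides, for every small $h$, densities on $B$ with $W_1\gtrsim h$ and $SW_{1,0}\lesssim h^d$. The marginal term of $\mathsf{MSW}_{1,0}$ averages to $\lambda SW_{1,0}$ over rotations, so some rotation of the pair has $\mathsf{MSW}_{1,0}\le SW_{1,0}$. In the resulting model,
$$\mathsf{MSW}_{1,\delta}(\pi_y,\pi_{y'})\le2\,\mathsf{MSW}_{1,0}(\mu,\nu)\lesssim h^d\quad\text{for all }y,y'.$$
If $h$ is a small multiple of $\epsilon^{1/d}$, ABI again returns $\rho$, with error $\gtrsim\epsilon^{1/d}$. Choosing the worse of the two models gives the order in (ii). ∎

### C.2 Proof of Proposition 4.1

Let $\nu\sim_\delta\mu$. By (2.1), $F_\varphi(t)=0$ for almost all $(\varphi,t)$ with $|t|<z_\delta$. Formula (A.2) then shows that $\mu=\nu$ on the open ball of radius $z_\delta$. Hence $\mathrm{TV}(\mu,\nu)\le\mathbb P(\chi_d^2>z_\delta^2)$.

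Conversely, write $X\sim\mu$ as $U/V$ with $V=1/|X|$. Keep the law of $V$ on $[1/z_\delta,\infty)$, and replace its restriction to $(0,1/z_\delta)$ by the Gauss quadrature rule with $m$ nodes. This rule has positive weights and nodes in $(0,1/z_\delta)$, and it preserves the moments of orders $0,\dots,2m-1=d-2$.

By (2.2), the resulting law $\nu$ has the same projected distribution functions as $\mu$ on $[-z_\delta,z_\delta]$, so $\nu\sim_\delta\mu$. Outside the ball of radius $z_\delta$, it is carried by $m$ spheres and is therefore singular with respect to $\mu$. The upper bound is attained. ∎
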